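# A Short Proof of the Convergence Rate of Binarized Context-tree Weighting

Claude

*Autonomous unpublished manuscript*

***Abstract*—Vellambi and Hutter showed that, for $n$ symbols of $k>1$ bits each, the worst-case $L_1$-distance between the binarized context-tree weighting ($\overline{\text{CTW}}$) estimate and the frequency estimate is $\Theta\big(\sqrt{2^k\frac{\log n}{n}}\big)$. We give a short, self-contained proof. The upper bound comes from applying Jensen's inequality to the reciprocal of the likelihood, which cancels the data-dependent weights of the context trees. Both the upper and the lower constants improve. They differ by a factor of less than $\sqrt2$ for every $k$, and coincide for $k=2$.**

## I. Introduction

Context-tree weighting (CTW) [1] predicts a bit by averaging Krichevsky-Trofimov (KT) estimates [2] over all context trees of bounded depth. Its binarized form, $\overline{\text{CTW}}$, estimates a distribution on $\{0,1\}^k$ by running one such predictor for each bit of a symbol, with the earlier bits of that symbol as context. Let $\Delta_k$ be the largest $L_1$-distance between this estimate and the frequency estimate over all sequences of $n$ symbols. The main theorem of Vellambi and Hutter [3] is that, for $k\ge2$ and $n\to\infty$,

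$$\Delta_k=\Theta\Big(\sqrt{2^k\tfrac{\log n}{n}}\Big).\tag{1}$$

Both halves of (1) come with explicit constants.

- The upper bound [3, Thm. 1] is specified recursively. The first bit contributes $\frac1{2n}$, and bit $j=2,\dots,k$ adds
$$\gamma_j:=\frac{2^{j-2}}{n}+\sqrt{\frac{2^{j-2}}{n}\log\frac{\pi e^5n}{2^{j-2}}}.\tag{2}$$
- The lower bound [3, Thm. 2] provides, for each $\epsilon>0$, some $n$ with $\Delta_k\ge\sqrt{2^{k-2}(1-\epsilon)\frac{\log n}{n}}$.

The obstacle is that the weights of the trees depend on the data. The proof outlined in [3] controls them by comparing each tree with the complete tree in three stages, starting from Stirling's formula. It then converts these comparisons into an error bound by induction on $k$. We know of no other proof. Later work on Bayesian context trees [4], [5] establishes almost-sure convergence for data drawn from a tree source, which does not give (1).

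Our upper bound needs no comparison between trees. The weight of a tree is at most a multiple of the likelihood of its own prediction, so the data-dependent factors cancel when *reciprocal* likelihoods are averaged. The final estimate therefore fits the data better than the CTW coding distribution does, and the usual redundancy calculation finishes the argument. We obtain the following.

- For all $n$ and $k$, there is a closed-form upper bound on $\Delta_k$. It comes from a bound on relative entropy, and implies $\Delta_k\le\gamma_2+\dots+\gamma_k$ for $k\ge2$.
- For each $k\ge2$, as $n\to\infty$ through all integers,
$$2^{k-1}-1-o(1)\;\le\;\frac{n\Delta_k^2}{\log n}\;\le\;2^k-k-1+o(1).\tag{3}$$

Several ingredients are borrowed. The cancellation is a variant of the harmonic mean identity of Newton and Raftery [6], and the link between in-sample loss and marginal likelihood is familiar in PAC-Bayesian theory [7]. Bounding prediction error through relative entropy and a single term of a mixture is standard for expected cumulative errors [8]. The redundancy calculation is that of [1]. The parity sequences in our lower bound are those of [3], taken with a bias that is larger when $k\ge3$.

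Sections II and III fix the notation and recall the estimator. Section IV proves two lemmas. Section V derives both bounds and closes with a discussion of the recursive form used in [3].

## II. Notation and Definitions

Logarithms are natural, and $0^0=1$. The length of a binary string $s$ is $\|s\|$, and $\mathsf e$ is the empty string. For distributions $p,q$ on a finite set, let $D(p\|q):=\sum_z p(z)\log\frac{p(z)}{q(z)}$. We use Pinsker's inequality [9, Lemma 11.6.1]:

$$\|p-q\|_1^2\le2D(p\|q).\tag{4}$$

Fix a sequence $z_{1:n}$ over $\{0,1\}^k$ and a bit position $\ell\in\{1,\dots,k\}$. Dependence on $\ell$ is suppressed when it is clear.

*Definition 1:* For a string $s$ with $\|s\|\le\ell-1$, let $a_s$ and $b_s$ count the symbols of $z_{1:n}$ whose first $\ell$ bits end in $s0$ and $s1$, respectively. Put $n_s:=a_s+b_s$.

*Definition 2:* A *context tree* for bit $\ell$ is a set $T$ of strings of length at most $\ell-1$, called leaves, such that every $c\in\{0,1\}^{\ell-1}$ has exactly one suffix in $T$. In particular, $\sum_{s\in T}n_s=n$. The *complete* tree is $T^*:=\{0,1\}^{\ell-1}$.

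*Definition 3:* A *predictor* for bit $\ell$ is a map $\theta:\{0,1\}^{\ell-1}\to[0,1]$, where $\theta(c)$ is the probability that the bit following $c$ is $0$. Its *likelihood* is

$$L_\ell(\theta):=\prod_{c\in\{0,1\}^{\ell-1}}\theta(c)^{a_c}\big(1-\theta(c)\big)^{b_c}.$$

By the chain rule, predictors $r_1,\dots,r_k$ for the $k$ bits determine a distribution $r$ on $\{0,1\}^k$, and

$$\prod_{i=1}^n r(z_i)=\prod_{\ell=1}^kL_\ell(r_\ell).\tag{5}$$

## III. Binarized Context-tree Weighting Estimator

The *frequency estimate* $p$ is the empirical distribution of $z_{1:n}$. Its predictors are $p_\ell(c)=a_c/n_c$, with any value allowed when $n_c=0$.

The KT probability $P_e$ is the symmetric function of two non-negative integers given by

$$P_e(0,0)=1,\qquad P_e(a+1,b)=\frac{a+\frac12}{a+b+1}\,P_e(a,b).\tag{6}$$

Each context tree $T$ for bit $\ell$ has a block probability and a predictor,

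$$P_T:=\prod_{s\in T}P_e(a_s,b_s),\qquad\theta_T(c):=\frac{a_s+\frac12}{n_s+1},$$

where in the second formula $s$ is the suffix of $c$ in $T$.

The CTW prior $\omega_T$ of [1] is the probability of obtaining $T$ when, starting from the root, each node of depth less than $\ell-1$ is split with probability $\frac12$. Thus $\omega_T>0$, $\sum_T\omega_T=1$, and $\omega_{T^*}=2^{1-|T^*|}$. The CTW predictor for bit $\ell$ is

$$q_\ell:=\sum_T\frac{\omega_TP_T}{W}\,\theta_T,\qquad W:=\sum_T\omega_TP_T.\tag{7}$$

The $\overline{\text{CTW}}$ *estimate* $q$ is the distribution determined by $q_1,\dots,q_k$. This is the estimator of [3, (3)–(7)], and $\Delta_k=\max_{z_{1:n}}\|p-q\|_1$.

## IV. Comparing Likelihoods in CTW

We first place $P_e$ between the likelihoods of the frequency and add-half estimates, each scaled by a square-root factor. The left inequality and the method of monotone ratios are due to [1]; we include the proof for completeness.

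*Lemma 1:* For integers $a,b\ge0$ and $t:=a+b$,

$$\frac{1}{\sqrt{4t+1}}\cdot\frac{a^ab^b}{t^t}\;\le\;P_e(a,b)\;\le\;\frac1{\sqrt{t+1}}\cdot\frac{(a+\frac12)^a(b+\frac12)^b}{(t+1)^t}.$$

*Proof:* All three expressions equal $1$ when $t=0$. The function $g(x):=(1+\frac1x)^{x+1/2}$ is decreasing and exceeds $e$ for $x>0$, since $\log g(x)=\sum_{i\ge0}\frac{(2x+1)^{-2i}}{2i+1}$.

Let $U(a,b)$ be $P_e(a,b)$ divided by the claimed upper bound. By (6),

$$\frac{U(a+1,b)}{U(a,b)}=\frac{g(t+1)}{g(a+\frac12)}\le1.$$

By symmetry, $U$ is non-increasing in both arguments, so $U\le U(0,0)=1$.

For $t\ge1$, let $V(a,b):=P_e(a,b)\,t^{t+1/2}/(a^ab^b)$. By (6) and the concavity of the logarithm,

$$\frac{V(a+1,b)}{V(a,b)}=\frac{g(t)}{e}\cdot\frac{a+\frac12}{\exp\int_a^{a+1}\log u\,du}\ge1.$$

By symmetry again, $V\ge V(1,0)=\frac12$, which implies the left inequality. ∎

The next lemma is the heart of the proof. It shows that the CTW predictor has nearly maximal likelihood, whichever trees dominate the mixture.

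*Lemma 2:* For every $z_{1:n}$ and every $\ell$, with $M:=2^{\ell-1}$,

$$2\log\frac{L_\ell(p_\ell)}{L_\ell(q_\ell)}\le M\log\Big(4+\frac{16n}{M}\Big)-\log(4n+4).$$

*Proof:* Multiply the upper bound of Lemma 1 over the leaves of a tree $T$. Since $\prod_{s\in T}(n_s+1)\ge n+1$, this gives $P_T\le L_\ell(\theta_T)/\sqrt{n+1}$.

The function $1/L_\ell$ is convex on $(0,1)^M$, because it is the exponential of the convex function $-\log L_\ell$. Jensen's inequality applied to (7) therefore yields

$$\frac1{L_\ell(q_\ell)}\le\sum_T\frac{\omega_T}{W}\cdot\frac{P_T}{L_\ell(\theta_T)}\le\frac{1}{W\sqrt{n+1}}.\tag{8}$$

To bound $W$, keep only the complete tree. The lower bound of Lemma 1 and the arithmetic-geometric mean inequality give

$$W\ge2^{1-M}P_{T^*}\ge\frac{2^{1-M}L_\ell(p_\ell)}{\prod_{c\in T^*}\sqrt{4n_c+1}}\ge\frac{2L_\ell(p_\ell)}{(4+16n/M)^{M/2}}.\tag{9}$$

Combine (8) with (9) and take logarithms. ∎

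## V. Main Results

The upper bound follows by summing Lemma 2 over the bits. Write $d_k:=2^k-k-1$.

*Theorem 1 (Upper Bound):* For all $k,n\ge1$ and every sequence $z_{1:n}$ over $\{0,1\}^k$,

$$\|p-q\|_1^2\le2D(p\|q)\le\frac{d_k\log(8+2^{6-k}n)+\log4}{n}.$$

*Proof:* The first inequality is (4). Since $p$ is the empirical distribution, (5) gives

$$nD(p\|q)=\sum_{i=1}^n\log\frac{p(z_i)}{q(z_i)}=\sum_{\ell=1}^k\log\frac{L_\ell(p_\ell)}{L_\ell(q_\ell)}.$$

Put $x:=4+2^{5-k}n$, so that $4+16n/2^{\ell-1}\le2^{k-\ell}x$. Using Lemma 2 and the identities $\sum_{\ell=1}^k2^{\ell-1}=d_k+k$ and $\sum_{\ell=1}^k(k-\ell)2^{\ell-1}=d_k$, we get

$$2nD(p\|q)\le d_k\log(2x)+k\log\frac{x}{4n+4}.$$

The last term is at most $\log4$, because $\frac{x}{4n+4}\le\max\{1,2^{3-k}\}$. ∎

The explicit bound and the consistency result of [3] are consequences of Theorem 1.

*Corollary 1:* For every $k\ge2$ and every $n$ for which the square roots in (2) are real, $\Delta_k\le\gamma_2+\dots+\gamma_k$.

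*Proof:* Let $N:=n/2^{k-2}$. If $N\le\frac12$, then $\gamma_k\ge2\ge\Delta_k$. Otherwise $8+16N\le32N$, and since $d_k\ge1$, Theorem 1 gives $n\Delta_k^2\le d_k\log(128N)$.

For $j\le k$, the logarithm in (2) exceeds $\log(128N)$. It thus suffices to check that $\sqrt{d_k}\le\sum_{j=2}^k2^{(j-2)/2}$. This holds for $d_2=1$ and $d_3=4$. For $k\ge4$, the last three terms alone sum to more than $2^{k/2}$. ∎

*Corollary 2:* For a stationary ergodic source over $\{0,1\}^k$, the $\overline{\text{CTW}}$ estimate converges almost surely to the stationary distribution.

*Proof:* The frequency estimate does so by the ergodic theorem, and $\Delta_k\to0$. ∎

For the lower bound we bias the parity of the symbols. Only contexts of full length can detect this bias, and we keep it just too small for CTW to favour them.

*Theorem 2 (Lower Bound):* For every $k\ge2$,

$$\liminf_{n\to\infty}\frac{n\Delta_k^2}{\log n}\ge2^{k-1}-1.$$

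*Proof:* Fix $\epsilon\in(0,1)$, and put

$$M:=2^{k-1},\qquad\delta:=\sqrt{(1-\epsilon)(M-1)\tfrac{\log n}{n}}.$$

For large $n$, choose $z_{1:n}$ in which each symbol of even weight occurs $2^{-k}n(1+\delta)$ times and each symbol of odd weight occurs $2^{-k}n(1-\delta)$ times, with the counts rounded up or down so that they total $n$. Implied constants below depend only on $k$ and $\epsilon$.

Consider the last bit, $\ell=k$. Every context $s$ has $n_s=2^{-\|s\|}n+O(1)$. Its imbalance $u_s:=|a_s-b_s|/n_s$ equals $\delta+O(1/n)$ if $\|s\|=k-1$. For shorter $s$ the imbalance is $O(1/n)$, because flipping the first bit of a symbol changes its parity and preserves the ending $s0$ or $s1$.

The maximum of $y^a(1-y)^b$ on $[0,1]$ is $a^ab^b/t^t$, so Lemma 1 shows that $P_e(a,b)$ is within a factor of $2$ of $a^ab^b/(t^t\sqrt{t+1})$. A Taylor expansion then gives

$$\log\big(2^{n_s}P_e(a_s,b_s)\big)=\tfrac12n_su_s^2+O(n_su_s^4)-\tfrac12\log n+O(1).$$

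Here $n_su_s^4\to0$. Summing over the leaves of a tree $T$ with $j_T$ leaves of length $k-1$, we obtain

$$\log(2^nP_T)=\Big((1-\epsilon)\tfrac{M-1}{M}\,j_T-|T|\Big)\frac{\log n}2+O(1).\tag{10}$$

Now $\frac{M-1}Mj_T\le|T|-1$: equality holds for the complete tree, and every other tree has $j_T\le|T|-1$. Since $k\ge2$, the tree $\{\mathsf e\}$ has $j_{\{\mathsf e\}}=0$. Hence

$$P_T/P_{\{\mathsf e\}}=O\big(n^{-\epsilon(|T|-1)/2}\big),$$

and the weight of $\{\mathsf e\}$ in (7) tends to $1$.

We have $\theta_{\{\mathsf e\}}(c)=\frac12+O(1/n)$, and $\theta_T(c)=\frac12+O(\delta)$ for all $T$. It follows that $q_k(c)=\frac12+o(\delta)$ for every $c$. Each $c$ has exactly one extension in the set $E$ of even-weight symbols, so $q(E)=\frac12+o(\delta)$. On the other hand, $p(E)=\frac{1+\delta}2+O(1/n)$. Therefore

$$\Delta_k\ge2\,|p(E)-q(E)|=(1-o(1))\,\delta.$$

Letting $\epsilon\to0$ completes the proof. ∎

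Since $2^{k-1}-1\ge2^{k-2}$, the lower bound of [3] holds for all sufficiently large $n$. Theorems 1 and 2 together prove (3), and hence (1) with constants independent of $k$. In particular, $\Delta_2\sim\sqrt{(\log n)/n}$.

### A. The recursive form of the upper bound

Nothing above depends on this subsection. In [3, Thm. 1], the upper bound is written as $\Delta_1\le\frac1{2n}$ together with the step $\Delta_k\le\Delta_{k-1}+\gamma_k$. The base case needs a small correction, since

$$\Delta_1=\max_{0\le a\le n}\frac{|2a-n|}{n(n+1)}=\frac1{n+1}.$$

Corollary 1 shows that the bound generated by the recursion nevertheless holds for all $k\ge2$, even without the base term.

The step itself is Corollary 1 when $k=2$. For $k\ge3$, put $m:=2^{k-2}$. Then

$$\sqrt{d_k}\le2\sqrt{m-1}<\sqrt{m-1}+\sqrt m,$$

so Theorem 1 for $k$ bits and Theorem 2 for $k-1$ bits give the step for all sufficiently large $n$.

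For $k\ge3$ and small $n$, we neither need nor claim the step with the constant printed in [3]. That constant cannot be obtained by bounding the error that the last bit adds on each sequence. Indeed, the sequences in Theorem 2 have error $O(1/n)$ on their first $k-1$ bits, and error at least $(1-o(1))\delta$ on all $k$ bits. For $k\ge3$ and small $\epsilon$, this exceeds $\gamma_k$ by a constant factor.

With $2^{k-1}$ under the root, which is the coefficient that matches the leading term of [3, Cor. 1], the step holds for every $n$:

$$\Delta_k\le\Delta_{k-1}+\sqrt{\frac{2^{k-1}}n\log\big(4+2^{5-k}n\big)}.$$

To see this, let $r$ be the distribution determined by $p_1,\dots,p_{k-1},q_k$. Then $\|r-q\|_1\le\Delta_{k-1}$ and $nD(p\|r)=\log\frac{L_k(p_k)}{L_k(q_k)}$. Lemma 2, (4) and the triangle inequality give the claim.
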